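\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Descend or Cut: The Oracle Complexity of Saddle Point Problems with Few Dual Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth strongly convex-strongly concave saddle point problems with condition number $\kappa$, $d_x$ primal variables and $d_y\le d_x$ dual variables. We prove that their deterministic first-order oracle complexity is $\min\{\kappa,\sqrt{\kappa d_y},d_x\}$ up to logarithmic factors, for all values of the three parameters. The first and last terms are classical. The middle term describes how the accelerated rate $\sqrt\kappa$ of minimization degrades to the rate $\kappa$ of saddle point problems as dual variables are added. Our main contribution is the lower bound, which holds for every deterministic algorithm, with no span assumption. No quadratic instance can give it, because quadratic problems need only about $d_y+\sqrt\kappa$ calls. The bound is attained by a method that switches between improving a primal model and cutting the dual domain. This method also gives communication and gradient complexities of order $\sqrt{\kappa d_y}$ in the condition number for decentralized and finite-sum problems.
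\end{abstract}

\section{Introduction}

We are interested in the number of gradient evaluations needed to solve
\begin{equation}
\min_{x\in\R^{d_x}}\ \max_{y\in\Y}\ P(x,y):=f(x,y)+g(x)-r(y), \tag{SPP}\label{spp}
\end{equation}
where $\Y\subseteq\R^{d_y}$ is convex, $f$ is smooth, strongly convex in $x$ and concave in $y$, and $g$ and $r$ are known convex functions. In decentralized learning, $f=\frac1m\sum_{i=1}^m f_i$ is spread over the $m$ nodes of a network.

Suppose that $f$ is also strongly concave in $y$, and let $\kappa$ be its condition number. Sharma, Narayanan and Balamurugan \cite{sharma} solve the decentralized problem by switching between two stochastic oracles, with an iteration bound that grows as $\kappa^2$. Other methods need order $\kappa$ \cite{tseng95,kovalev}, and this is regarded as optimal \cite{zhang,kovalev}. However, the hard instances behind that conclusion have at least order $\kappa$ dual variables, while applications often have far fewer. In AUC maximization \cite{ying}, one of the two benchmarks of \cite{sharma}, the dual variable is a scalar. Worst-group risk minimization has one dual variable per group, and a Lagrangian has one per constraint.

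When $d_y$ is small, one can run a cutting plane method in $y$ and solve each inner problem by an accelerated method. This costs about $d_y\sqrt\kappa$ evaluations \cite{gladin}. Quadratic problems cost only about $d_y+\sqrt\kappa$ (see Section \ref{sec:lower}). It is thus natural to ask whether dimension and conditioning multiply or add. We show that they do neither. Our \textbf{contributions} are as follows.

\begin{enumerate}
\item We prove that every deterministic algorithm needs $\tilde\Omega(\sqrt{\kappa d_y})$ oracle calls when $d_y\le\kappa$ and $d_x\ge\sqrt{\kappa d_y}$ (Theorem \ref{thm:lower}). For $d_y=\sqrt\kappa$ this is $\kappa^{3/4}$, against $\kappa^{1/2}$ for quadratic problems.
\item We analyze a switching method that solves \eqref{spp} with $O((d_y+\sqrt{\kappa d_y})\log(1/\epsilon))$ calls (Theorem \ref{thm:upper}). Together, the two results determine the complexity in all dimensions, up to logarithmic factors (Theorem \ref{thm:main}).
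\item We derive the corresponding upper bounds for decentralized and finite-sum problems (Corollaries \ref{cor:net} and \ref{cor:sum}).
\end{enumerate}
To our knowledge, no earlier lower bound exceeds order $d_y+\sqrt\kappa$ by more than logarithmic factors. On the algorithmic side, the closest work is that of Fomin and Gasnikov \cite{fomin}, which we discuss in Section \ref{sec:related}.

\medskip\noindent\textbf{Notations:} We write $z=(x,y)$ and denote the saddle point by $z^\star=(x^\star,y^\star)$. Norms are Euclidean, $a_+=\max\{a,0\}$, and inequalities between vectors hold entrywise. The probability simplex in $\R^k$ is $\Sigma_k$, its center is $\bar\lambda$, and its $i$-th vertex is $\mathbf e_i$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(\kappa/\epsilon)$.

\medskip\noindent\textbf{Paper Organization:} Section \ref{sec:algo} presents the algorithm and Section \ref{sec:assume} the assumptions. Section \ref{sec:upper} gives the upper bounds. Section \ref{sec:lower} gives the lower bound and the main theorem. Section \ref{sec:related} reviews earlier work. All proofs are in the appendices.

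\section{Algorithm Development}\label{sec:algo}

Throughout this section $\Y$ is compact and $k=d_y$. Each $f(\cdot,y)$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The value and gradient of $f$ at $(p,y)$ give two functions:
\begin{align*}
q_{p,y}(x)&=f(p,y)+\ip{\nabla_xf(p,y)}{x-p}+\tfrac\mu2\|x-p\|^2+g(x)-r(y)\ \le\ P(x,y),\\
\ell_{p,y}(y')&=f(p,y)+\ip{\nabla_yf(p,y)}{y'-y}+g(p)-r(y')\ \ge\ P(p,y').
\end{align*}
The algorithm keeps a \emph{lower model} $q$, which is a convex combination of functions $q_{p,y}$. If $\hat y$ is the same combination of the points $y$, then concavity gives $q\le P(\cdot,\hat y)$. Minimizing $q$ takes one proximal step on $g$. The algorithm also keeps an \emph{upper model} $U=\min_{(p,y)\in\mathcal I}\ell_{p,y}$, where $\mathcal I$ is a finite list. The optimal value lies between $\min q$ and $\max_\Y U$.

Fix a level $v$ between these two numbers, and let $y$ be the center of gravity of $\{U\ge v\}$. We run a few accelerated steps on $P(\cdot,y)$, as in Algorithm \ref{alg:run}. If the value falls below $v$, we can cut the dual domain. Otherwise the gradients collected during the run raise $\min q$.

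The length of the run balances these two outcomes. Order $k$ cuts are needed in any case to shrink the dual domain by a constant factor in every direction. It is therefore enough for a run to close a fraction $1/k$ of the distance from $\min q$ to $v$, which takes order $\sqrt{\kappa/k}$ steps. Algorithm \ref{alg:main} is the resulting method.

\begin{algorithm}[ht]
\caption{Short accelerated run, $\mathrm{RUN}(q,y)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE $J=\lceil2\sqrt{\kappa/k}\,\rceil$, \ $A_0=0$, \ $S_0=q$, \ $x_0=s_0=\argmin q$
\FOR{$j=1$ \textbf{to} $J$}
\STATE $a_j=j/(2\kappa)$, \ $A_j=A_{j-1}+a_j$, \ $p_j=(A_{j-1}x_{j-1}+a_js_{j-1})/A_j$
\STATE $S_j=S_{j-1}+a_jq_{p_j,y}$, \ $s_j=\argmin S_j$, \ $x_j=(A_{j-1}x_{j-1}+a_js_j)/A_j$
\ENDFOR
\STATE \textbf{RETURN:} $(x_J,S_J,A_J)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Descend or Cut}\label{alg:main}
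\begin{algorithmic}[1]
\STATE \textbf{INPUT:} $x^0\in\operatorname{dom}g$, $y^0\in\Y$, target gap $\eta>0$
\STATE $q=q_{x^0,y^0}$, \ $\hat y=y^0$, \ $\mathcal I=\{(x^0,y^0)\}$, \ $\underline v=\min q$, \ $\Delta=\max_\Y U-\underline v$
\WHILE{$\Delta>\eta$}
\STATE $v=\underline v+\Delta/2$ \hfill(a new \emph{phase} starts)
\WHILE{$\min q<v-\Delta/4$ and $\max_\Y U>v+\Delta/4$}
\STATE Let $y$ be the center of gravity of $K=\{y'\in\Y:U(y')\ge v\}$ and let $(x,S,A)=\mathrm{RUN}(q,y)$
\IF{$P(x,y)<v$}
\STATE Add $(x,y)$ to $\mathcal I$ \hfill(\emph{cut step})
\ELSE
\STATE $q\leftarrow S/(1+A)$, \ $\hat y\leftarrow(\hat y+Ay)/(1+A)$ \hfill(\emph{model step})
\ENDIF
\ENDWHILE
\STATE If $\min q\ge v-\Delta/4$, set $\underline v\leftarrow\underline v+\Delta/4$. In either case, set $\Delta\leftarrow3\Delta/4$.
\ENDWHILE
\STATE Find a probability vector $\pi$ on $\mathcal I$ with $\max_\Y\sum\pi_{p,y}\ell_{p,y}=\max_\Y U$
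\STATE \textbf{RETURN:} $\hat x=\sum\pi_{p,y}\,p$ and $\hat y$
\end{algorithmic}
\end{algorithm}

\section{Assumptions}\label{sec:assume}

An \emph{oracle call} at $z$ returns $f(z)$ and $\nabla f(z)$. As in \cite{ny}, only oracle calls are counted. In particular, operations on the models and the computation of centers of gravity are free. Algorithm \ref{alg:main} needs the following two assumptions.

\begin{assumption}\label{as:x}
The function $f$ is continuously differentiable. For every $y\in\Y$, $f(\cdot,y)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The function $g$ is proper, closed and convex.
\end{assumption}

\begin{assumption}\label{as:y}
The set $\Y$ is compact and convex with nonempty interior. For every $x$, $f(x,\cdot)$ is concave on $\Y$. The function $r$ is convex and continuous on $\Y$.
\end{assumption}

These assumptions require neither strong concavity nor a bound on the coupling between $x$ and $y$. The lower bound already holds in the standard smooth class.

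\begin{assumption}\label{as:smooth}
We have $g=0$, $r=0$ and $\Y=\R^{d_y}$. The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, its full gradient is $L$-Lipschitz, and $\|z^\star\|\le R$.
\end{assumption}

A deterministic algorithm knows $L$, $\mu$ and $R$. Its queries and its output $\hat z$ are arbitrary functions of the earlier answers. Let $\mathsf C(d_x,d_y,\kappa,\epsilon)$ be the least number of calls with which such an algorithm guarantees $\|\hat z-z^\star\|^2\le\epsilon R^2$ under Assumption \ref{as:smooth}. Rescaling $f$ and $z$ shows that this number depends on $L,\mu,R$ only through $\kappa=L/\mu$.

\section{Understanding the Progress of Model Steps and Cut Steps}\label{sec:upper}

We first record what a short run achieves.

\begin{lemma}\label{lem:run}
Suppose Assumptions \ref{as:x}--\ref{as:y} hold. The output of $\mathrm{RUN}(q,y)$ satisfies $A\ge1/k$ and
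\[
S\le q+A\,P(\cdot,y),\qquad \min S\ \ge\ \min q+A\,P(x,y).
\]
\end{lemma}

Hence a model step divides $v-\min q$ by at least $1+1/k$, wherever $y$ lies. Progress in the primal variable is not lost when the dual point jumps. A cut step removes a constant fraction of the volume of $K$. The counts of the two kinds of steps therefore add. To state the result, define the initial range
\[
V=\max_\Y\ell_{x^0,y^0}-\min\Big\{\min q_{x^0,y^0},\ \inf_{y\in\Y}\min_xP(x,y)\Big\}.
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:x}--\ref{as:y} hold and $0<\eta\le V/2$. Algorithm \ref{alg:main} makes $O(d_y\log(V/\eta))$ runs and
\[
O\big((d_y+\sqrt{\kappa d_y})\log(V/\eta)\big)
\]
oracle calls. Its output satisfies $\max_{y\in\Y}P(\hat x,y)-\min_xP(x,\hat y)\le\eta$.
\end{theorem}

Lemma \ref{lem:run} and Theorem \ref{thm:upper} are proved in Appendix \ref{app:upper}. Now let $f=\frac1m\sum_if_i$ be held by a connected network of diameter $D$. One oracle call can be carried out by sending the query down a shortest-path tree and summing the local answers on the way back. This gives the following consequence for the setting of \cite{sharma}, with uncompressed messages.

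\begin{corollary}\label{cor:net}
In the setting of Theorem \ref{thm:upper}, the network reaches gap $\eta$ with $O((d_y+\sqrt{\kappa d_y})\log(V/\eta))$ evaluations of each $(f_i,\nabla f_i)$ and $O(D)$ communication rounds per evaluation.
\end{corollary}

The short run can also be replaced by a variance reduced method.

\begin{corollary}\label{cor:sum}
Suppose Assumption \ref{as:smooth} holds, $d_y\le\kappa$ and $0<\epsilon\le1/2$. Let $f$ be an average of $N$ differentiable functions, each convex and $L$-smooth in $x$. A randomized algorithm finds $\hat z$ with $\|\hat z-z^\star\|^2\le\epsilon R^2$ using an expected number
\[
O\big((Nd_y+\sqrt{N\kappa d_y})\log^2(\kappa/\epsilon)\big)
\]
of component evaluations.
\end{corollary}

The proof is in Appendix \ref{app:main}. For comparison, the dimension-free bound is $O((N+\sqrt N\kappa)\log(1/\epsilon))$ \cite{am}.

\section{A Hard Instance with Few Dual Variables}\label{sec:lower}

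Quadratic functions cannot show that Theorem \ref{thm:upper} is sharp. If $f$ is quadratic, then $d_y+1$ calls at $x=0$ reveal every term that involves $y$. Maximizing these terms over $y$ gives a known convex function of $x$. An accelerated proximal gradient method then finishes in $O(\sqrt\kappa\log(\kappa/\epsilon))$ calls. We need a function whose dependence on $y$ cannot be learned once and for all.

\subsection{The Function Family}

Let $T\ge2$ be a power of two and let $1\le k\le T$. Put $h=\log_2(2T)$ and
\begin{equation}\label{eq:par}
\nu=(h+1)^3,\qquad B=\frac k{8T},\qquad \zeta^2=\frac{4\nu}B,\qquad \beta^2=\frac1{2\zeta^2},\qquad \mu=\frac1{8T\zeta^2}=\frac k{256\,\nu T^2}.
\end{equation}
An instance is specified by orthonormal vectors $u_1,\dots,u_T\in\R^{d_x}$ and by vectors $0=b_0\le b_1\le\dots\le b_{2T}$ in $\R^k$. For $1\le s\le T$ and $0\le j\le h$, let $e(s,j)$ be the least multiple of $2^j$ that is at least $2s-1$. For $(w,\lambda)\in[0,1]\times\Sigma_k$ and $(x,y)\in\R^{d_x}\times\R^k$, define
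\begin{align}
Q_s(w,\lambda)&=\max_{0\le j\le h}\ 2^{j/h}\big(w-\ip{b_{e(s,j)}}\lambda\big)_+,\label{eq:Q}\\
E(x,y)&=\min_{w\in[0,1],\ \lambda\in\Sigma_k}\Big\{-w+\frac12\sum_{s=1}^T\big(\zeta Q_s(w,\lambda)-\ip{u_s}x\big)_+^2+\frac12\|y-\beta(\lambda-\bar\lambda)\|^2\Big\},\label{eq:E}\\
f(x,y)&=E(x,y)-\tfrac12\|y\|^2+\tfrac\mu2\big(\|x\|^2-\|y\|^2\big).\label{eq:f}
\end{align}

\begin{lemma}\label{lem:valid}
The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and $\nabla f$ is $3$-Lipschitz. If $\|b_{2T}\|_1\le k/4$ and $\|b_{2T}\|_\infty\le3$, then
\[
\|z^\star\|^2\le5\zeta^2T\qquad\text{and}\qquad \ip{u_s}{x^\star}^2>\zeta^2/5\quad\text{for every }s.
\]
\end{lemma}

An algorithm must therefore discover most of the directions $u_s$. A direction $u_s$ orthogonal to the query stays hidden as long as the minimizer in \eqref{eq:E} satisfies $w\le\ip{b_{2s-1}}\lambda$. We can enforce this by increasing the vectors $b_e$. Our budget for doing so is the bound on $\|b_{2T}\|_1$: at the saddle point $\lambda$ is close to uniform, so what counts is the \emph{mean} of the entries of $b_{2T}$.

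Raising every entry after each call would reproduce the classical chain of length about $\sqrt\kappa$. We will raise only \emph{one} entry per call. The budget is then spent $k$ times more slowly, which gains a factor $\sqrt k$ in the length of the chain.

\subsection{Determining the Entry to Raise}

Raising one entry is useful only if $\lambda$ can put substantial weight on it. The algorithm may try to prevent this. It controls the coordinates $\ip{u_s}x$ that it has already discovered, and it can use the corresponding terms of \eqref{eq:E} to keep $\lambda$ spread out. The dyadic maximum in \eqref{eq:Q} is designed to defeat this strategy: only $O(\log^3T)$ of the vectors $b_e$ can matter at one time.

\begin{lemma}\label{lem:count}
Let $1\le M<2T$ and $1\ge\rho_1\ge\dots\ge\rho_M\ge1/(8T)$. Call an index $e\le M$ \emph{active} if $e=e(s,j)$ for some $s$ and some $j$ that maximizes $2^{j/h}\rho_{e(s,j)}$ over $\{j:e(s,j)\le M\}$. There are at most $\nu-3$ active indices.
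\end{lemma}

Let $Q^t_s$ and $E^t$ be defined by \eqref{eq:Q} and \eqref{eq:E}, keeping only the terms with $s\le t$ and $e(s,j)\le2t-1$. They depend only on $u_1,\dots,u_t$ and $b_1,\dots,b_{2t-1}$. The next lemma is the main step of the lower bound.

\begin{lemma}\label{lem:key}
Let $1\le t\le T$. Suppose that $u_1,\dots,u_t$ and $b_0\le\dots\le b_{2t-2}$ are given, with $\|b_{2t-2}\|_1\le k/4$. Let $(x,y)$ satisfy $\ip{u_t}x=0$. There is an index $i$ with $(b_{2t-2})_i\le2$ such that, for
\[
b_{2t-1}=b_{2t-2}+B\mathbf e_i,\qquad b_{2t}=b_{2t-2}+2B\mathbf e_i,
\]
some minimizer $(w,\lambda)$ in the definition of $E^t(x,y)$ satisfies $w\le\ip{b_{2t}}\lambda$.
\end{lemma}

Applying Lemma \ref{lem:key} at each call gives a resisting oracle.

\begin{theorem}\label{thm:lower}
Let $T\ge2$ be a power of two and let $1\le k\le T$. If
\[
d_x\ge2T,\qquad d_y\ge k,\qquad \kappa\ge768\,\frac{T^2}k\log_2^3(4T),
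\]
then $\mathsf C(d_x,d_y,\kappa,1/50)>T/2$.
\end{theorem}

Lemmas \ref{lem:valid}--\ref{lem:key} and Theorem \ref{thm:lower} are proved in Appendix \ref{app:lower}.

\subsection{Complexity in All Dimensions}

\begin{theorem}\label{thm:main}
Let $\kappa\ge2$, $0<\epsilon\le1/50$ and $1\le d_y\le d_x$. Put $\Lambda=768\log_2^3(4\kappa)$. There is an absolute constant $c$ such that
\[
\frac14\min\Big\{\frac\kappa\Lambda,\ \sqrt{\frac{\kappa d_y}\Lambda},\ \frac{d_x}2\Big\}\ \le\ \mathsf C(d_x,d_y,\kappa,\epsilon)\ \le\ c\,\min\big\{\kappa,\ \sqrt{\kappa d_y},\ d_x\big\}\log\frac\kappa\epsilon .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. The case $d_x<d_y$ follows by replacing $f$ with $-f$ and exchanging the blocks. For large $d_x$, Theorem \ref{thm:main} says that $d_y=\kappa^a$ dual variables, with $0\le a\le1$, lead to complexity $\tilde\Theta(\kappa^{(1+a)/2})$. In particular, the extragradient rate can be improved by a power of $\kappa$ exactly when one of the two dimensions is smaller than $\kappa$ by a power of $\kappa$.

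\section{Related Work}\label{sec:related}

The extragradient method needs $O(\kappa\log(1/\epsilon))$ calls \cite{tseng95}. Matching dimension-free lower bounds come from quadratic instances with bilinear coupling \cite{zhang}; see \cite{ouyang} for the convex-concave case. Nonbilinear coupling is used in \cite{nonlinear} to improve the lower bound when the blocks have different smoothness constants. Here there is a single smoothness constant, and the separation from quadratic problems is caused by the dual dimension. The decentralized and finite-sum bounds of \cite{sharma,kovalev,am} do not improve when $d_y$ is small.

Methods that nest an accelerated inner solver in an outer cutting plane method are studied in \cite{gladin}, and in \cite{xu} for problems with few functional constraints. Fomin and Gasnikov \cite{fomin} show that accurate inner solves are unnecessary. They work with collected planes, quadratic models and centers of gravity, as Algorithm \ref{alg:main} does, and we claim no priority for this approach. We prove Theorem \ref{thm:upper} in full because Theorem \ref{thm:main} needs this particular rate. Algorithm \ref{alg:run} is a standard accelerated scheme \cite{tseng08}, and the use of levels follows \cite{lnn}.

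The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{ny} and smoothing by infimal convolution, as in \cite{guzman}. The new ingredients are the thresholds $\ip{b_e}\lambda$ that depend on the dual variable, the dyadic maximum \eqref{eq:Q}, and the resulting Lemma \ref{lem:key}. Table \ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Type & Oracle calls & Range\\
\midrule
Extragradient \cite{tseng95} & upper & $\kappa$ & all $d_y$\\
Nested cutting planes \cite{gladin} & upper & $d_y\sqrt\kappa$ & all $d_y$\\
Theorem \ref{thm:upper} (see also \cite{fomin}) & upper & $\sqrt{\kappa d_y}$ & $d_y\le\kappa$\\
\midrule
Minimization \cite{ny} & lower & $\sqrt\kappa$ & all $d_y$\\
Bilinear coupling \cite{zhang} & lower & $\kappa$ & $d_y\gtrsim\kappa$\\
Theorem \ref{thm:lower} & lower & $\sqrt{\kappa d_y}$ & $d_y\le\kappa$\\
\bottomrule
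\end{tabular}
\caption{Bounds for deterministic algorithms and large $d_x$, with logarithmic factors omitted.}\label{tab}
\end{table}

\section{Conclusion}

Up to logarithmic factors, the deterministic oracle complexity of smooth strongly convex-strongly concave saddle point problems with $d_y\le d_x$ is $\min\{\kappa,\sqrt{\kappa d_y},d_x\}$. Two questions remain. First, our lower bound is proved at constant accuracy, so it does not match the factor $\log(1/\epsilon)$. Second, our adversary chooses the entry to raise after seeing the query, so the proof does not cover randomized algorithms. We do not know whether randomization can reach $\tilde O(d_y+\sqrt\kappa)$.

\begin{thebibliography}{99}
\bibitem{xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
\end{thebibliography}

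\appendix

\section{Convergence Behavior of Algorithm \ref{alg:main}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:run}}

We have $A_j=j(j+1)/(4\kappa)$. Hence $A_J\ge1/k$ and $\mu A_j/a_j^2\ge L$. The bound $S\le q+AP(\cdot,y)$ follows from $q_{p_j,y}\le P(\cdot,y)$.

We show by induction that $\min S_j\ge\min q+A_jP(x_j,y)$. This is clear for $j=0$. Write $q_j=q_{p_j,y}$, and note that $x_j-p_j=a_j(s_j-s_{j-1})/A_j$. Since $S_{j-1}$ is $\mu$-strongly convex,
\begin{align*}
S_j(s_j)&\ge\min S_{j-1}+\tfrac\mu2\|s_j-s_{j-1}\|^2+a_jq_j(s_j)\\
&\ge\min q+A_{j-1}q_j(x_{j-1})+a_jq_j(s_j)+\tfrac\mu2\|s_j-s_{j-1}\|^2\\
&\ge\min q+A_j\big(q_j(x_j)+\tfrac L2\|x_j-p_j\|^2\big)\ \ge\ \min q+A_jP(x_j,y).
\end{align*}
The second line uses the induction hypothesis. The third uses convexity of $q_j$ and then smoothness of $f(\cdot,y)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1: Correctness.} Lemma \ref{lem:run} and concavity show that a model step preserves $q\le P(\cdot,\hat y)$. The new model $q^+$ satisfies
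\begin{equation}\label{eq:model}
v-\min q^+\le\frac{v-\min q}{1+1/k}.
\end{equation}
So $\min q$ never decreases. Also, $U$ never increases. The update at the end of each phase therefore preserves
\[
\underline v\le\min q\le\max_\Y U\le\underline v+\Delta .
\]
The vector $\pi$ exists by the minimax theorem. Convexity gives $P(\hat x,\cdot)\le\sum\pi_{p,y}\ell_{p,y}$. The final gap is thus at most $\max_\Y U-\min q\le\eta$.

\textbf{Step 2: Counting model steps.} Initially $\Delta\le V$, so there are at most $n_0=\lceil\log_{4/3}(V/\eta)\rceil$ phases. Each phase starts with $v-\min q\le\Delta/2$. Since $(1+1/k)^k\ge2$, inequality \eqref{eq:model} allows at most $k$ model steps per phase.

\textbf{Step 3: Counting cut steps.} Let $K_i,U_i,v_i,\Delta_i$ be the values of $K,U,v,\Delta$ just before the $i$-th cut. Let $y_i^+$ maximize $U_i$ on $\Y$, so that $U_i(y_i^+)>v_i+\Delta_i/4$.

Since $U_i\ge\min_xP(x,\cdot)$, the values of $U_i$ on $\Y$ differ by at most $V$. Put $\theta=\eta/(4V)$. By concavity, $K_i$ contains $(1-\theta)y_i^++\theta\Y$. Hence
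\begin{equation}\label{eq:vol}
\vol K_i\ge\theta^k\vol\Y .
\end{equation}
The same argument shows that $K$ has positive volume whenever its center of gravity is taken.

Suppose that cuts $i$ and $i+1$ occur in the same phase. Then $K_{i+1}$ is a convex subset of $K_i$ that misses the center of gravity of $K_i$, because $\ell_{x,y}(y)=P(x,y)<v$. By Gr\"unbaum's theorem \cite{grunbaum}, a half-space bounded by a hyperplane through the center of gravity of a convex body contains at most a fraction $1-\exp(-1)<2/3$ of its volume. So $\vol K_{i+1}\le\frac23\vol K_i$.

Suppose instead that they occur in different phases. Since $\underline v$ never decreases, $v_{i+1}\ge v_i-\Delta_i/2$. For every $y\in K_{i+1}$,
\[
U_i\big(\tfrac23y_i^++\tfrac13y\big)\ge\tfrac23(v_i+\Delta_i/4)+\tfrac13(v_i-\Delta_i/2)=v_i .
\]
So $\vol K_{i+1}\le3^k\vol K_i$.

Combining the two cases with \eqref{eq:vol}, an $i$-th cut can occur only if $\theta^k\le3^{kn_0}(2/3)^{i-n_0}$. This gives $i=O(k\log(V/\eta))$. Finally, each step of either kind uses $J+1=O(1+\sqrt{\kappa/k})$ calls. \qed

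\section{Proofs for the Lower Bound}\label{app:lower}

Write $\xi(\lambda)=\beta(\lambda-\bar\lambda)$. Let $\Theta(w,\lambda;z)$ denote the expression minimized in \eqref{eq:E}.

\subsection{Proof of Lemma \ref{lem:valid}}

\textbf{Step 1: Regularity.} Each $Q_s$ is jointly convex and continuous on a compact convex set. Hence
\[
\phi(p,y')=\min\big\{-w:\ (w,\lambda)\in[0,1]\times\Sigma_k,\ \ \xi(\lambda)=y',\ \ \zeta Q_s(w,\lambda)\le\ip{u_s}p\ \text{ for all }s\big\}
\]
is proper, closed and convex, where $\min\emptyset=+\infty$. Since the $u_s$ are orthonormal,
\[
E(z)=\min_{z'}\big\{\phi(z')+\tfrac12\|z-z'\|^2\big\}.
\]
Thus $E$ is a Moreau envelope, so it is convex and has a $1$-Lipschitz gradient. The same holds for every $E^t$. Moreover, $E(x,y)-\frac12\|y\|^2$ is a minimum of affine functions of $y$, so it is concave in $y$. As $\mu\le1/256$, the first assertion follows.

\textbf{Step 2: Stationarity.} Let $(w,\lambda)$ minimize $\Theta(\cdot,\cdot;z^\star)$, and abbreviate $Q_s=Q_s(w,\lambda)\in[0,2]$ and $\xi=\xi(\lambda)$. The differentiable function $\Theta(w,\lambda;\cdot)$ lies above $E$ and touches it at $z^\star$, so the two have the same gradient there. The equation $\nabla f(z^\star)=0$ therefore reads
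\[
\mu x^\star=\sum_s\big(\zeta Q_s-\ip{u_s}{x^\star}\big)_+u_s,\qquad \mu y^\star=-\xi .
\]
It follows that
\begin{equation}\label{eq:star}
x^\star=\frac\zeta{1+\mu}\sum_sQ_su_s,\qquad
\sum_s\zeta\big(\zeta Q_s-\ip{u_s}{x^\star}\big)_+\le2\mu\zeta^2T=\frac14 .
\end{equation}

\textbf{Step 3: Locating $(w,\lambda)$.} Put $b=b_{2T}$, so that $\|b\|^2\le\|b\|_1\|b\|_\infty\le T$. Each function $Q_s$ is $2$-Lipschitz in $w$ and $2\|b\|$-Lipschitz in $\lambda$.

If $w<1$, then by \eqref{eq:star} the right derivative of $\Theta$ in $w$ is at most $-1+\frac12<0$. This is impossible at a minimizer, so $w=1$.

Next, the derivative of $\Theta$ in the direction $\bar\lambda-\lambda$ is nonnegative. By \eqref{eq:star},
\[
0\le\tfrac12\|b\|\,\|\lambda-\bar\lambda\|+\ip{y^\star-\xi}\xi\le\tfrac12\|b\|\,\|\lambda-\bar\lambda\|-\frac{\beta^2}\mu\|\lambda-\bar\lambda\|^2 .
\]
Since $\beta^2/\mu=4T$, we get $\|\lambda-\bar\lambda\|\le\|b\|/(8T)$. Therefore
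\[
\ip b\lambda\le\frac{\|b\|_1}k+\frac{\|b\|^2}{8T}\le\frac12,
\]
and so $Q_s\ge1/2$ for all $s$. Now \eqref{eq:star} gives $\ip{u_s}{x^\star}^2\ge\zeta^2/(4(1+\mu)^2)>\zeta^2/5$ and $\|x^\star\|^2\le4\zeta^2T$. Finally,
\[
\|y^\star\|^2=\frac{\beta^2}{\mu^2}\|\lambda-\bar\lambda\|^2\le\frac{\zeta^2\|b\|^2}2\le\frac{\zeta^2T}2 .
\]
Adding the last two bounds completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:count}}

Since $e(s,h)=2T>M$, only the levels $j=0,\dots,h-1$ can be maximizers. Fix such a $j$. Let $e=e(s,j)\le M$, where $j$ is a maximizer for $s$. Then $e$ is a multiple of $2^j$, so at most one such $e$ has $e+2^j>M$.

Suppose that $e+2^j\le M$. We have $e(s,j+1)\in\{e,e+2^j\}$, so level $j+1$ also competes in the maximum. Monotonicity of the $\rho$'s and maximality of $j$ give
\[
\rho_{e+2^j}\le\rho_{e(s,j+1)}\le2^{-1/h}\rho_e .
\]
The intervals $[e,e+2^j]$ for distinct such $e$ have disjoint interiors, and $\rho_1/\rho_M\le8T=2^{h+2}$. So there are at most $h(h+2)$ of them. Summing over $j$ gives at most $h\big(h(h+2)+1\big)=h(h+1)^2\le\nu-3$ active indices. \qed

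\subsection{Proof of Lemma \ref{lem:key}}

Write $b=b_{2t-2}$ and $I=\{i:(b)_i\le2\}$, where $(b)_i$ is the $i$-th entry. The set $I$ is nonempty because $\|b\|_1\le k/4$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\lambda\in\Sigma_k\ \text{ and }\ \ip b\lambda\le1\quad\Longrightarrow\quad\sum_{i\in I}\lambda_i\ge\frac12 .
\end{equation}
For $s<t$, the function $Q^t_s$ involves only indices $e(s,j)\le2t-2$, because $e(s,j)$ is even when $j\ge1$. Thus
\[
H(w,\lambda)=-w+\frac12\sum_{s<t}\big(\zeta Q^t_s(w,\lambda)-\ip{u_s}x\big)_+^2+\frac12\|y-\xi(\lambda)\|^2
\]
is already determined. Also, $Q^t_t=(w-\ip{b_{2t-1}}\lambda)_+$ and $\ip{u_t}x=0$. So if we choose the index $i$, then $E^t(x,y)$ is the minimum over $(w,\lambda)$ of
\[
G(w,\lambda,i)=H(w,\lambda)+\frac{\zeta^2}2\big(w-\ip b\lambda-B\lambda_i\big)_+^2 .
\]
Choose $(w,\lambda,i)$ to minimize $G$ \emph{jointly} over $[0,1]\times\Sigma_k\times I$. We may assume that $\lambda_i=\max_{i'\in I}\lambda_{i'}$. Put $\rho=w-\ip b\lambda$. It suffices to show that $\rho\le2B\lambda_i$. Suppose, for a contradiction, that $\rho>2B\lambda_i$.

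\textbf{Step 1: The range of $\rho$.} As $\rho>0$, we have $\ip b\lambda\le1$. By \eqref{eq:markov}, $\lambda_i\ge1/(2k)$, and hence $\rho>B/k=1/(8T)$.

We also have $w>0$, so the left derivative of $G$ in $w$ is nonpositive. Every $Q^t_s$ is nondecreasing in $w$, so this derivative is at least $-1+\zeta^2(\rho-B\lambda_i)$. Since $\rho-B\lambda_i>\rho/2$, we obtain
\begin{equation}\label{eq:range}
\frac1{8T}<\rho\le\frac2{\zeta^2},\qquad G(w,\lambda,i)>H(w,\lambda)+\frac{\zeta^2\rho^2}8 .
\end{equation}

\textbf{Step 2: A sparse competitor.} Let $\Pi$ be the polytope of all $\lambda'\in\Sigma_k$ such that
\begin{gather}
\ip b{\lambda'-\lambda}=0,\qquad \ip{y-\xi(\lambda)}{\lambda'-\lambda}=0,\label{eq:eqs}\\
2^{j/h}\big(w-\ip{b_{e(s,j)}}{\lambda'}\big)\le Q^t_s(w,\lambda)\qquad\text{whenever }s<t\text{ and }e(s,j)\le2t-2.\label{eq:ineqs}
\end{gather}
It contains $\lambda$, so it has a vertex $\lambda'$. If $t=1$, there are no constraints \eqref{eq:ineqs}. Otherwise put $\rho_e=w-\ip{b_e}{\lambda'}$. By \eqref{eq:eqs} and \eqref{eq:range},
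\[
1\ge\rho_1\ge\dots\ge\rho_{2t-2}=\rho>\frac1{8T}.
\]
The right side of \eqref{eq:ineqs} does not depend on $j$. Hence, if the constraint $(s,j)$ is tight at $\lambda'$, then $e(s,j)$ is active in the sense of Lemma \ref{lem:count} with $M=2t-2$. The normals of the tight constraints \eqref{eq:ineqs} therefore span a space of dimension at most $\nu-3$.

There are three equality constraints, namely \eqref{eq:eqs} and $\sum_{i'}\lambda'_{i'}=1$. A vertex has $k$ linearly independent tight constraints, so at least $k-\nu$ entries of $\lambda'$ vanish. Thus $\lambda'$ has at most $\nu$ nonzero entries. By \eqref{eq:markov}, some $i'\in I$ has $\lambda'_{i'}\ge1/(2\nu)$.

\textbf{Step 3: The contradiction.} Let $\theta=\zeta^2\rho/2=2\nu\rho/B$, which lies in $(0,1]$ by \eqref{eq:range}. Put $\lambda''=\lambda+\theta(\lambda'-\lambda)\in\Pi$. Then $\ip b{\lambda''}=\ip b\lambda$ and $B\lambda''_{i'}\ge B\theta/(2\nu)=\rho$. Hence $G(w,\lambda'',i')=H(w,\lambda'')$.

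By \eqref{eq:ineqs}, $Q^t_s(w,\lambda'')\le Q^t_s(w,\lambda)$ for all $s<t$. By \eqref{eq:eqs}, the last term of $H$ has no first-order change along $\lambda'-\lambda$. Using $\|\lambda'-\lambda\|^2\le2$, we get
\[
G(w,\lambda'',i')\le H(w,\lambda)+\frac{\beta^2\theta^2}2\|\lambda'-\lambda\|^2\le H(w,\lambda)+\beta^2\theta^2=H(w,\lambda)+\frac{\zeta^2\rho^2}8 .
\]
Together with \eqref{eq:range}, this contradicts the minimality of $(w,\lambda,i)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume that $d_y=k$, since further dual coordinates can enter $f$ through the term $-\frac\mu2\|y\|^2$ alone. Take $\mu$ from \eqref{eq:par}, $L=\kappa\mu$ and $R^2=5\zeta^2T$. The hypothesis on $\kappa$ says that $L\ge3$.

Consider a deterministic algorithm that makes at most $T/2$ calls. Let $z_t=(x_t,y_t)$, $1\le t\le T$, list its queries followed by copies of its output $\hat z=(\hat x,\hat y)$. In particular, $z_t=\hat z$ for $t>T/2$.

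\textbf{Step 1: The answers.} On receiving $z_t$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $x_1,\dots,x_t$. This is possible because $d_x\ge2T$. Choose $b_{2t-1}$ and $b_{2t}$ by Lemma \ref{lem:key}. Answer with the value and gradient of \eqref{eq:f} at $z_t$, with $E^t$ in place of $E$.

Each step adds $2B\le1/4$ to a single entry that was at most $2$. Hence, at all times,
\[
\|b_{2t}\|_1\le2BT=k/4,\qquad \|b_{2t}\|_\infty\le3 .
\]
So Lemma \ref{lem:key} applies at every step. By Lemma \ref{lem:valid}, the final function $f$ satisfies Assumption \ref{as:smooth}.

\textbf{Step 2: Consistency.} Omitting terms can only decrease \eqref{eq:E}, so $E^t\le E$ everywhere. Let $(w,\lambda)$ be the minimizer for $E^t(z_t)$ given by Lemma \ref{lem:key}. For every $e\ge2t$,
\[
w\le\ip{b_{2t}}\lambda\le\ip{b_e}\lambda .
\]
Thus $Q_s(w,\lambda)=Q^t_s(w,\lambda)$ for $s\le t$. For $s>t$, both $Q_s(w,\lambda)$ and $\ip{u_s}{x_t}$ vanish. It follows that $E(z_t)\le\Theta(w,\lambda;z_t)=E^t(z_t)$.

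The differentiable function $E-E^t$ is therefore nonnegative and vanishes at $z_t$, so its gradient vanishes there too. Every answer is the true value and gradient of $f$. Hence the algorithm, when run on $f$, outputs $\hat z$.

\textbf{Step 3: The error.} For $s>T/2$ we have $\ip{u_s}{\hat x}=0$. By Lemma \ref{lem:valid},
\[
\|\hat z-z^\star\|^2\ge\sum_{s>T/2}\ip{u_s}{x^\star}^2>\frac T2\cdot\frac{\zeta^2}5=\frac{R^2}{50}.
\]
So the algorithm fails on $f$. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:sum}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Lower bound.} Let $\tau=\min\{\kappa/\Lambda,\sqrt{\kappa d_y/\Lambda},d_x/2\}$. At least one call is always needed, which settles the case $\tau<2$. Otherwise, let $T$ be the largest power of two not exceeding $\tau$, and let $k=\min\{d_y,T\}$. Then $T\le\kappa$, $2T\le d_x$ and
\[
T^2/k=\max\{T^2/d_y,\ T\}\le\kappa/\Lambda .
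\]
Theorem \ref{thm:lower} gives $\mathsf C>T/2\ge\tau/4$.

\textbf{Upper bound $\kappa$.} The operator $F=(\nabla_xf,-\nabla_yf)$ is $\mu$-strongly monotone and $L$-Lipschitz. For such operators, the extragradient method needs $O(\kappa\log(1/\epsilon))$ calls \cite{tseng95}.

\textbf{Upper bound $\sqrt{\kappa d_y}$.} This term matters only when $d_y\le\kappa$, and then $d_y\le\sqrt{\kappa d_y}$. Run Algorithm \ref{alg:main} from the origin, with $\Y$ replaced by the ball of radius $R$, which contains $y^\star$. On this ball $\|\nabla f(0,y)\|\le2LR$. Therefore
\[
\max_\Y\ell_{0,0}\le f(0)+LR^2,\qquad \min q_{0,0}\ge f(0)-\kappa LR^2/2,\qquad \min_xf(x,y)\ge f(0)-2LR^2-2\kappa LR^2 .
\]
So $V\le5\kappa LR^2$. The gap is at least $f(\hat x,y^\star)-f(x^\star,\hat y)\ge\frac\mu2\|\hat z-z^\star\|^2$. It suffices to apply Theorem \ref{thm:upper} with $\eta=\mu\epsilon R^2/2$. Its proof remains valid with any upper bound in place of $V$, and here $5\kappa LR^2/\eta=10\kappa^2/\epsilon$.

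\textbf{Upper bound $d_x$.} We use the classical center of gravity method in $\R^{d_x+d_y}$, starting from the ball of radius $2R$. Let $z$ be the center of gravity of the current body. If $\|F(z)\|\le\mu\sqrt\epsilon R$, then $\|z-z^\star\|^2\le\epsilon R^2$ and we stop. Otherwise we keep the half-space $\{z':\ip{F(z)}{z'-z}\le0\}$. Since
\[
\ip{F(z)}{z-z^\star}\ge\mu\|z-z^\star\|^2\ge\mu\|F(z)\|^2/L^2,
\]
the ball of radius $\sqrt\epsilon R/\kappa^2$ around $z^\star$ is never cut. By Gr\"unbaum's theorem, the method stops after $O((d_x+d_y)\log(\kappa/\epsilon))$ calls. \qed

\subsection{Proof of Corollary \ref{cor:sum}}

Use the same ball $\Y$, starting point and $\eta$ as above, and replace the run as follows. Put $s=\argmin q$ and
\[
\Phi(x)=f(x,y)+\tfrac{k\mu}2\|x-s\|^2 .
\]
Find a point $p$ with $\|\nabla\Phi(p)\|^2\le\mu\Delta/4$. Return $x=p$, $A=1/k$ and $S=q+q_{p,y}/k$.

\textbf{Step 1: The number of runs.} The quadratic $q_{p,y}+\frac{k\mu}2\|\cdot-s\|^2$ is $\mu$-strongly convex. At $p$ it has value $\Phi(p)\ge f(p,y)$ and gradient $\nabla\Phi(p)$. Its minimum is therefore at least $f(p,y)-\Delta/8$. Since $q\ge\min q+\frac\mu2\|\cdot-s\|^2$,
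\[
\min S\ge\min q+A\big(f(p,y)-\Delta/8\big).
\]
Thus \eqref{eq:model} holds with $v-\Delta/8$ in place of $v$, and each phase has at most $2k$ model steps. The rest of the proof of Theorem \ref{thm:upper} is unchanged. There are $O(k\log(\kappa/\epsilon))$ runs.

\textbf{Step 2: The cost of a run.} We have $q(x^\star)\le f(z^\star)\le\max_\Y U\le\min q+\Delta$. Hence $\|s-x^\star\|^2\le2\Delta/\mu$. Also $\Delta>\mu\epsilon R^2/2$, so
\[
\Phi(s)-\min\Phi\le\frac{\|\nabla_xf(s,y)\|^2}{2\mu}\le\frac{L^2}{2\mu}\Big(\frac{2\Delta}\mu+4R^2\Big)\le\frac{5\kappa^2\Delta}\epsilon .
\]
For an average of $N$ convex $L$-smooth functions plus a $\sigma$-strongly convex regularizer, Katyusha \cite{katyusha} reduces the expected suboptimality by a factor $\delta\le1/2$ using $O((N+\sqrt{NL/\sigma})\log(1/\delta))$ component gradients. Apply it to $\Phi$, starting at $s$, with $\sigma=k\mu$ and $\delta=\epsilon/(160\kappa^3)$. By Markov's inequality, its output satisfies $\Phi(p)-\min\Phi\le\Delta/(16\kappa)$ with probability at least $1/2$.

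As $k\le\kappa$, the function $\Phi$ is $2L$-smooth, so this event implies $\|\nabla\Phi(p)\|^2\le\mu\Delta/4$. We test the last inequality with one full gradient and repeat until it holds. The expected cost of a run is $O((N+\sqrt{N\kappa/k})\log(\kappa/\epsilon))$. Multiplying by the number of runs proves the corollary. \qed

\end{document}
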